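# Optimizing Inexact Black-box Metrics with Pooled Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to maximize a black-box classification metric that is, up to an additive slack ν, an unknown bounded concave function of k statistics. Each statistic is an unknown re-weighting of d known training confusions. With polynomially many probes, the slack is known to be amplified by about √d for linear metrics and by about d for general concave ones. We determine the trade-off between these extremes. For every fixed k, every ν ≤ 1/d, and every polynomial budget Q that exceeds d by a large enough polylogarithmic factor, the optimal worst-case regret is

$$\tilde\Theta\big(\nu\,(\sqrt d+d\,Q^{-1/k})\big).$$

The upper bound holds for mixtures from any hypothesis class and needs no smoothness or conditioning assumption. The lower bound holds for a black box that merely rounds the exact metric. Our results count probes and do not bound running time.

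## 1 Introduction

A learner often sees its evaluation metric only through the scores of the classifiers it submits. Hiranandani et al. (2021) optimize such a metric by modeling it with example weights on a noisy training set. They probe the metric, solve a linear system for the weights, and iterate.

The model is never exact: the weights are approximate, the validation sample is finite, and scores may be rounded. Solving for the weights magnifies this slack. In the guarantee of Hiranandani et al., the slack is multiplied by at least the number d of weight coefficients, and the guarantee also needs a smooth metric and well-conditioned probes. We ask how much amplification is unavoidable and how many probes it takes to reduce it.

Two extreme cases are understood. The amplification is about √d for linear functions (Du et al., 2020; Lattimore et al., 2020) and about d for arbitrary concave functions (Belloni et al., 2015; Risteski and Li, 2016). Classification metrics lie in between. They are nonlinear, but only in a small number k of confusion entries, whose weights are unknown.

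**Contributions:** (i) For fixed k and any 1 ≤ s ≤ √d, we give an algorithm for bounded concave metrics with regret Õ(νd/s) after Õ(d + sᵏ) probes (Sections 3 and 4, Theorem 1). (ii) We prove matching worst-case lower bounds, using cluster basis functions and rounded scores (Theorem 2). (iii) For fixed k, this determines the optimal amplification for all budgets from near-linear to polynomial (Corollary 3). Table 1 lists some consequences.

**Table 1:** Optimal worst-case values for fixed k, up to polylogarithmic factors.

| Unknown statistics | Amplification with Õ(d) probes | Probes for amplification Õ(√d) |
|---|---|---|
| k = 1, 2 | $d^{1/2}$ | $d$ |
| k = 3 | $d^{2/3}$ | $d^{3/2}$ |
| any k ≥ 2 | $d^{1-1/k}$ | $d^{k/2}$ |

Thus any concave metric of true positives and true negatives is as tractable as a linear one. From three statistics on, reaching the linear amplification takes polynomially more probes.

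**Notations:** [n] = {1,…,n}. We write ‖·‖ for the Euclidean norm, 𝔹 for its unit ball, and w⁺, w⁻ for the positive and negative parts of a vector. Let Λ = log₂(4d/ν). The symbols Õ and Θ̃ hide constants and powers of Λ that may depend on k. Constants in O(·) are absolute.

## 2 Problem Setup

Let ℋ be any class of classifiers h: 𝒳 → Δ_m, where Δ_m is the probability simplex on m classes. It may contain all classifiers. The learner may probe and output any finite mixture h ∈ conv ℋ.

**Training Confusions.** Given basis functions φ¹,…,φᴸ: 𝒳 → [0,1] and a known training distribution μ, such as the empirical one, Hiranandani et al. define

$$\Phi^\ell_i[h]=\mathbf E_{(x,y)\sim\mu}\big[\phi^\ell(x)\mathbf 1(y=i)h_i(x)\big].$$

We collect d such quantities in a vector Φ[h]. Their diagonal model has d = Lm. Off-diagonal entries are allowed too, since we use only that Φ is known, bounded and linear in h.

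**Evaluation Metrics.** The goal is to maximize a metric ℰ. The *regret* of ĥ is sup_{h∈conv ℋ} ℰ[h] − ℰ[ĥ].

**Assumption 1.** There are an unknown matrix A ∈ ℝ^{k×d}, a known vector b ∈ ℝᵈ (possibly zero), and an unknown concave function ψ with the following property. For every h ∈ conv ℋ, the number ψ(AΦ[h], ⟨b,Φ[h]⟩) lies in [0,1], and both ℰ[h] and every answer to a probe at h are within ν of it.

The learner knows k ∈ [d] and ν ∈ (0,1). The errors in the answers may be chosen adaptively. The vector b allows one additional known statistic, such as coverage.

**Example 1 (Distribution shift).** Hiranandani et al. assume that example weights approximate each clean diagonal confusion entry uniformly in h. A concave Lipschitz function of these entries then satisfies Assumption 1 with k = m, after rescaling. Any uniform bound on the sampling errors adds to ν.

**Example 2 (Hidden groups).** Their fairness metric is the geometric mean of four group-wise rates. If each rate is linear in Φ, then k = 4.

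**Example 3 (Rounded scores).** The model is exact, but the black box rounds each score down to a multiple of ν.

## 3 Eliciting Linear Approximations

There are two obstacles. First, finite differences confuse curvature with slack, which loses a square root in precision. We avoid this with a partial Legendre transform that is linear up to the slack in every direction already explored. Second, an unexplored direction may have no visible effect until k particular classifiers are mixed. We find such directions by pooled testing.

Fix s ∈ [1,√d]. We use the following parameters:

$$
\begin{aligned}
&Z=\lceil (k+2)\log_2(576d^3/\nu)\rceil,\quad T=8(Z+1),\quad \rho=\tfrac1{k+2+2T},\\
&R=11(k+2),\quad \beta=\tfrac{\rho}{2R},\quad N=(1+2R/\rho)^{k+2},\\
&n=\text{the least power of 4 with }2^n>\big(1+n(102d^2/\nu^3)^2\big)^{d+2},\\
&J=\log_2 n,\quad Y=2(k+2)J,\quad U=J\,(8JYn/s+k\sqrt n),\\
&\eta=\tfrac{\beta}{1500UJ},\quad \varepsilon=\tfrac{10\nu}{\eta},\quad \kappa=\tfrac{\varepsilon\nu}{6d}.
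\end{aligned}
$$

Then d ≤ n = O(dΛ), N = (kΛ)^{O(k)}, and ν ≤ ε = O(k³Λ⁶νd/s). We aim for regret O(ε), so we may assume ε ≤ 1.

### 3.1 Rescaling the Metric

Let K = Φ(conv ℋ) and f(x) = 1 − ψ(Ax,⟨b,x⟩). From now on x denotes a point of K, and we minimize the convex function f: K → [0,1]. We may pass to the affine hull of K and add dummy coordinates, so that K has nonempty interior in ℝᵈ. By John's theorem, we may choose affine coordinates with 𝔹 ⊂ K ⊂ 2d𝔹. Fix a finite (ν/2)-net K₀ ⊂ K.

For a target τ ∈ [0,1], define on the cone 𝒞 = {t(1,x) : t ≥ 0, x ∈ K} the function

$$F\big(t(1,x)\big)=t\,(f(x)-\tau)/\varepsilon .$$

For z = t(1,x), write t(z) = t, A(z) = tAx and b(z) = t⟨b,x⟩. Let Π be the orthogonal projection of ℝ^{d+1} onto the span of these k+2 linear forms.

The function F is positively homogeneous and subadditive, depends only on Πz, and satisfies |F(z)| ≤ t(z)/ε. If t(z) ≤ 10, one probe estimates F(z) within η.

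We call a probe a *success* if its estimate of f is at most τ+ε. The probed point then has f ≤ τ+2ε.

### 3.2 Anchors and the Linearized Metric

The algorithm keeps r ≤ 1/ρ *anchors* p₁,…,p_r ∈ 𝒞, with t(p_l) ≤ 1 and F(p_l) ≤ 1. Let P be the matrix with these columns and p̄ their mean. Define

$$\|z\|_P=\min\{\|c\|_1:\ \Pi Pc=\Pi z\},$$

with min ∅ = ∞. Call z *tame* if ‖z‖_P ≤ R. The learner cannot compute this quantity, since Π is unknown.

A *step* for x ∈ K is a vector v = t(1,x) such that

$$2\varepsilon\le t\le4,\qquad 3\le F(\bar p+v)\le 4. \tag{1}$$

Given a step v⁰, let G(λ) = F(p̄+v⁰+Pλ) for ‖λ‖₁ ≤ ρ. The argument lies in 𝒞 because ρ ≤ 1/r. We find θ ∈ ℝʳ with

$$G(\lambda)\ge G(0)+\langle\theta,\lambda\rangle-7\eta\qquad\text{for all }\|\lambda\|_1\le\rho, \tag{2}$$

and define the *linearized metric*

$$g(v)=\inf_{\|\lambda\|_1\le\rho/2}\big[F(\bar p+v^0+\beta v+P\lambda)-\langle\theta,\lambda\rangle\big]-G(0),\qquad v\in\mathcal C. \tag{3}$$

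Lemma 5 shows how to find steps, find θ, and estimate g within 4η. If v is tame, the anchors can cancel βv exactly, and g records the linear cost of doing so. Visible nonlinearity of g therefore exposes a vector that is not tame.

### 3.3 Pools

A *pool* consists of a step v⁰, called its *founder*, the associated function g, and a list of pairs (v_j,γ_j). Each v_j is a step and γ_j ≥ β is an estimate of g(v_j).

The pool *covers* x ∈ K₀ if, for some t ≥ 2ε and γ ≥ β,

$$\big(t(1,x),\gamma\big)=\sum_j w_j(v_j,\gamma_j)+\kappa e\qquad\text{with }\|w\|^2+\|e\|^2\le1. \tag{4}$$

Covering means that linear extrapolation from the pool predicts a positive value of g in the direction of x. That prediction is wrong at a point with f(x) ≤ τ.

### 3.4 Choosing the Probing Mixtures

Every pool has fewer than n pairs (Lemma 7). Pad it to length n with pairs (0,0).

The vectors c_j = (t(v_j), b(v_j), γ_j) ∈ ℝ³ are known. Choose I ⊂ [n], with |I| ≤ 3, indexing a basis of their span of maximum volume. By Cramer's rule, each c_j is a combination of this basis with coefficients in [−1,1].

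For 0 ≤ i ≤ J/2 and j ∈ [n], draw independent Bernoulli variables χ_{ij} with mean min{1, Y2⁻ⁱ}/s. Set

$$\xi_j=J\sum_i2^i\chi_{ij},\qquad \omega=\xi+2U\,\mathbf 1_I. \tag{5}$$

Discard the draw if ‖ξ‖₁ > U. Otherwise let π be the probability vector obtained from ω/(15U) by placing the remaining mass on the padding index n. The *score* of π is Σπ_jγ_j minus the estimate of g(Σπ_jv_j).

To *split* π, build a complete binary tree with leaves [n]. For a node S of positive mass, let u_S = Σ_{j∈S} π_jv_j/π(S). If both children S′, S″ have positive mass, define

$$\Delta_S=\frac{\pi(S')\,g(u_{S'})+\pi(S'')\,g(u_{S''})}{\pi(S)}-g(u_S).$$

Splitting returns u_{S′} and u_{S″} for the node with the largest estimated Δ_S.

## 4 Iterative Algorithm

**Algorithm 1: Search(τ).** Stop at the first success and return the probed point.

1. Draw k+2 anchors independently and uniformly from the ball in ℝ^{d+1} with center (ε/2,0) and radius ε/4.
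2. For T rounds, do the following.
   - **(a)** Delete all pools.
   - **(b)** While there are fewer than 2N pools and some x ∈ K₀ is not covered by any of them, find a step v for x and estimate g(v) for every pool. If some estimate γ is at least β, add (v,γ) to one such pool. Otherwise create a pool with founder v, and add v with its estimate there.
   - **(c)** If there are 2N pools, choose a founder u uniformly at random and add the anchor (p̄+u)/5.
   - **(d)** Otherwise make ⌈4sᵏ⌉ draws (5) for each pool. Split the mixture with the largest score, if there is one, and add the anchor (p̄+u)/5 for each vector u returned.
3. Report failure.

In (c) and (d), p̄ is the mean of the anchors at the start of the round.

**Algorithm 2: Pooled Probing.** Start with [τ₋,τ₊] = [0,1] and an arbitrary x̂ ∈ K. While τ₊−τ₋ > ν, run Search at the midpoint τ up to ⌈log₂(Λ/δ)⌉ times. If a run succeeds, let x̂ be its output and set τ₊ = τ. Otherwise set τ₋ = τ. Finally, output a mixture ĥ with Φ[ĥ] = x̂.

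## 5 Theoretical Guarantees

**Theorem 1 (Error bound for Pooled Probing).** Suppose Assumption 1 holds. Let 1 ≤ s ≤ √d and δ ∈ (0,1). Algorithm 2 makes at most

$$(k\Lambda)^{O(k)}\,(d+s^k)\,\log(2/\delta)$$

probes, and with probability at least 1−δ its regret is O(k³Λ⁶νd/s).

For the lower bounds, 𝒳 = [L], the basis functions are the indicators of the L points, and μ is uniform on [L]×[m]. Thus d = Lm. Example weights represent the diagonal confusion entries of every clean distribution exactly. The only slack is that the black box rounds ℰ down to a multiple of ν.

**Theorem 2 (Lower bounds for rounded scores).** Let L ≥ 2 and ν ≤ 1/L. In each case below there are a class ℋ and a family of instances satisfying Assumption 1 with the following property. Every randomized learner making Q probes has, on some instance and with probability at least 1/2, regret greater than:

**(a)** $\dfrac{\nu L}{2k(2Q+2)^{1/k}}-\nu$, where k divides L, m = k+1 and b = 0. If ν ≤ 1/L², the same bound holds with ℋ the set of all classifiers and one known statistic b.

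**(b)** $\dfrac{\nu}{10}\sqrt{\dfrac{L}{\ln(4(Q+1)L)}}-\nu$, where m = 2 and the metric is affine in accuracy.

**(c)** 1/4, where m = 2, the metric is accuracy, and Q ln(1+1/ν) ≤ L/8 − 1.

Part (a) is the new obstruction. Parts (b) and (c) adapt standard arguments to this setting.

Let Reg(d,k,Q,ν) be the least regret that Q probes can guarantee with probability 2/3, in the worst case over label spaces, ℋ, Φ, b and instances satisfying Assumption 1.

**Corollary 3 (Optimal trade-off).** Fix k ≥ 1 and c > 1. There is a constant C_k such that, for all sufficiently large d, all ν ≤ 1/d and all dΛ^{C_k} ≤ Q ≤ dᶜ,

$$\mathrm{Reg}(d,k,Q,\nu)=\tilde\Theta\big(\nu(\sqrt d+d\,Q^{-1/k})\big).$$

The constant in the lower bound may depend on c.

Theorem 2(a) also applies when k grows. Using only min{k, ⌈log₂ Q⌉} statistics, it shows that polynomially many probes suffer amplification d^{1−o(1)} as soon as k → ∞, however slowly.

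## 6 Related Work

**Methods for black-box metrics.** The model of basis functions, transformed confusions and probing classifiers is due to Hiranandani et al. (2021), who build on the Frank–Wolfe method of Narasimhan et al. (2015). Their Theorems 1 and 2 together give a slack term of order νd/γ, where γ ≤ 1 measures the conditioning of the probes. Jiang et al. (2020) instead model the metric through surrogate losses. Both methods are designed to run efficiently, whereas ours is designed to use few probes.

**Optimization with inexact values.** Du et al. (2020) prove the √d barrier for misspecified linear models. Lattimore et al. (2020) match it using optimal design, and Theorem 2(b) follows their argument with nearly orthogonal vectors. Belloni et al. (2015) obtain amplification O(d) for general convex functions. Risteski and Li (2016), following Singer and Vondrák (2015), prove a nearly matching lower bound for small errors. To our knowledge, no polynomial improvement on the factor d was known for any fixed k ≥ 2 on general domains.

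Without misspecification, Lattimore (2021) treats convex bandits with k = 1. Rajaraman and Han (2026) prove lower bounds for noisy convex optimization by hiding one branch of a function behind another. The all-classifier instance in Theorem 2(a) uses an elementary form of such masking.

**Techniques.** We use maximum-volume bases as in Awerbuch and Kleinberg (2008), the determinant potential from linear bandits (Dani et al., 2008), and random nets for halfspaces (Haussler and Welzl, 1987). Step (c) is in the spirit of Clarkson (1995). Random pooling to find items that matter only jointly is familiar from group testing for complexes (Torney, 1999; Angluin and Chen, 2006). Our contribution is to reduce every concave metric of k statistics to such a test, through Lemmas 6, 8 and 9.

## 7 Conclusion and Discussion

For a fixed number of unknown statistics, we have determined how probes trade against slack in the worst case. Several questions remain.

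- Finding an uncovered point costs no probes, but may be computationally hard.
- The polylogarithmic factor in our probe bound has degree O(k).
- The lower bounds use slack in the answers. They do not apply when a concave metric is evaluated exactly and only the example weights are misspecified.
- In the special case of m diagonal confusion entries, Theorem 1 applies with k = m, while our hard instance has k = m−1. We leave that gap open.

---

## Appendix A: Proof of Theorem 1

The proof has four parts. We implement the subroutines (Lemmas 4 and 5) and establish the properties of the pools (Lemmas 6 and 7). We then show that pooled tests detect a wrong extrapolation (Lemmas 8 and 9). Finally, we bound the number of rounds by a volume argument (Lemma 10).

The anchors always satisfy the conditions of Section 3.2. An initial anchor (t,z) has ‖z‖ ≤ ε/4 ≤ t ≤ 3ε/4, so it lies in 𝒞 and has F ≤ 1. Each later u is a convex combination of steps and 0. Hence t(p̄+u) ≤ 5, and F(p̄+u) ≤ 4 by convexity. At most two anchors are added per round, so r ≤ 1/ρ.

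### A.1 Subroutines

**Lemma 4 (Low-dimensional minimization).** Let G be convex on a simplex of dimension j ≥ 1, with |G| ≤ B and evaluations accurate to η ≤ B. Then (O(j log(2jB/η)))ʲ adaptive evaluations ensure that the smallest observed value is within 3η of inf G.

*Proof.* First consider an interval and evaluation error η′ ∈ [η,3η]. Rescale the current interval to [0,1] and evaluate a grid of spacing 1/(64j). Let x̂ have the smallest observed value. By symmetry, assume x̂ ≤ 1/2.

If the value observed at 3/4 exceeds that at x̂ by more than 2η′, then G > G(x̂) on (3/4,1]. Discard that quarter and repeat.

Otherwise stop. Let G₀ be the least true value on the grid. Both G(x̂) and G(3/4) are at most G₀+4η′. Any x in the current interval is at distance at least 1/8 from one of these two points. Applying convexity at the first grid point from x toward it gives

$$G_0\le(1-\alpha)G(x)+\alpha(G_0+4\eta')\quad\text{for some }\alpha\le\tfrac1{8j}.$$

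Hence G₀ ≤ G(x)+η′/j.

Also stop when the current interval is shorter than α₀ = η/(2jB) times the original one. For any x, the copy of the original interval contracted toward x by the factor α₀ then contains a discarded point. That point has value at most G(x)+η/j.

Every discarded point is worse than some evaluated point. So in both cases the smallest observed value is within (1+1/j)η′ of inf G.

In dimension j, nest this procedure over the coordinates, using that partial minimization preserves convexity. The final error is at most (1+1/j)ʲη < 3η. ∎

**Lemma 5 (Implementation).** Unless a success occurs, each of the following takes (kΛ)^{O(k)} probes: finding a step, finding θ satisfying (2), and estimating g(v) within 4η when t(v) ≤ 4.

*Proof.* All arguments of F below have t ≤ 10, so each estimate of F has error at most η ≤ 1/4.

*Steps.* The estimate of F(p̄+t(1,x)) is below 7/2 at t = 0. It exceeds 4 at t = 4, unless that probe is a success. Bisect at the threshold 7/2 until the endpoints differ by at most ε/4.

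By subadditivity, increasing t by a increases F by at most a/ε. So at the upper endpoint,

$$7/2-\eta\le F\le7/2+\eta+1/4 .$$

Also 3 ≤ F ≤ 1+t/ε there, which gives t ≥ 2ε. This proves (1).

*Minimization over λ.* The objective in (3) depends only on (ΠPλ, ⟨θ,λ⟩), which lies in a space of dimension at most k+3. The same holds for G(λ)−⟨θ,λ⟩. By Carathéodory's theorem, every value taken on the ℓ₁ ball is taken on a simplex spanned by at most k+4 of its 2r vertices.

Applying Lemma 4 to all these simplices estimates the infimum within 3η. The range is polynomial in d/ν, by the bound on θ below. One more probe estimates G(0), giving g(v) within 4η.

*Finding θ.* A subgradient θ* of G at 0 satisfies ‖θ*‖_∞ ≤ 20/(ερ). Start with the cube of half-width 20/(ερ)+1. At the centroid θ of the current set, minimize G(λ)−⟨θ,λ⟩ over ‖λ‖₁ ≤ ρ as above.

If the smallest observed value is at least the estimate of G(0) minus 3η, then (2) holds. Otherwise, the point λ with that value satisfies

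$$\langle\theta,\lambda\rangle>G(\lambda)-G(0)+\eta\ge\langle\theta^*,\lambda\rangle+\eta .$$

The cut {θ′ : ⟨θ′,λ⟩ ≤ ⟨θ,λ⟩} then retains the cube θ*+[−η,η]ʳ. A cut through the centroid of a convex body retains at most a fraction 1−1/e of its volume (Grünbaum, 1960). So there are O(rΛ) iterations. ∎

### A.2 The Linearized Metric and the Pools

**Lemma 6 (Properties of g).**

**(a)** The function g is convex on 𝒞, depends only on Πv, and satisfies g(v) ≤ βF(v). Also −7η ≤ g(0) ≤ 0.

**(b)** If u,u′ ∈ 𝒞 are tame and α ∈ [0,1], then αg(u)+(1−α)g(u′)−g(αu+(1−α)u′) ≤ 7η.

**(c)** If v is a step with ‖v−v⁰‖_P ≤ ρ, then its estimate of g(v) is at least β.

*Proof.* Convexity follows from partial minimization, and the dependence on Πv is inherited from F. Taking λ = 0 and using subadditivity gives g(v) ≤ βF(v).

Suppose Πv = ΠPc with ‖c‖₁ ≤ R. Then ‖βc‖₁ ≤ ρ/2, and the bracket in (3) equals G(λ+βc)−⟨θ,λ⟩. Inequality (2) and the choice λ = −βc give

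$$\beta\langle\theta,c\rangle-7\eta\le g(v)\le\beta\langle\theta,c\rangle. \tag{6}$$

The case c = 0 completes (a). Applying (6) to coefficient vectors for u and u′, and to their convex combination, gives (b).

For (c), write Π(v−v⁰) = ΠPc with ‖c‖₁ ≤ ρ ≤ 1/r. Let a = r⁻¹**1** − c. Then a ≥ 0 and ‖a‖₁ ≤ 4/3. For ‖λ‖₁ ≤ ρ/2,

$$\Pi(\bar p+v^0+\beta v+P\lambda)=(1+\beta)\,\Pi(\bar p+v^0+P\lambda'),\qquad \lambda'=\frac{\lambda-\beta a}{1+\beta},$$

and ‖λ′‖₁ ≤ ρ. Homogeneity and (2) now give

$$g(v)\ge\beta G(0)-\beta\langle\theta,a\rangle-14\eta .$$

Apply (2) at ρ times the l-th coordinate vector. Subadditivity gives ρθ_l ≤ ρF(p_l)+7η, so θ_l ≤ 9/8 and ⟨θ,a⟩ ≤ 3/2. Since G(0) ≥ 3, the estimate of g(v) is at least 3β/2−18η ≥ β. ∎

In particular, a founder qualifies for its own pool. All pairs in a padded pool satisfy |γ_j−g(v_j)| ≤ 7η.

**Lemma 7 (Sizes).** Every pool has fewer than n pairs. In each round, at most N founders are tame.

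*Proof.* Let z_j = (v_j,γ_j) and M = κ²Id+Σz_jz_jᵀ. The right side of (4) ranges over the ellipsoid {z : zᵀM⁻¹z ≤ 1}.

A pair added to an existing pool lies outside this ellipsoid, because its point x was not covered. The first pair lies outside it because β > κ. So each addition at least doubles det M.

We have ‖v_j‖ ≤ 12d and 0 < γ_j ≤ βF(v_j)+4η ≤ 5/ε. Thus ‖z_j‖/κ ≤ 102d²/ν³. A pool with n pairs would satisfy 2ⁿ ≤ (1+n(102d²/ν³)²)^{d+2}, contrary to the choice of n.

By Lemma 6(c), distinct founders are more than ρ apart in ‖·‖_P. The projections of the tame founders lie in a ball of radius R in a normed space of dimension at most k+2. Comparing volumes bounds their number by (1+2R/ρ)^{k+2} = N. ∎

### A.3 Pooled Tests

The next lemma is the source of the exponent k.

**Lemma 8 (Sparse substitutes).** Fix a₁,…,a_n ∈ ℝᵏ and w ∈ [0,1]ⁿ with ‖w‖₁ ≤ √n. With probability at least s⁻ᵏ/4, the vector ξ in (5) satisfies ‖ξ‖₁ ≤ U and there is σ with

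$$0\le\sigma\le\xi,\qquad \sum_j\sigma_ja_j=\sum_jw_ja_j .$$

*Proof.* Generate χ in two stages. First put each j in a set S_i with probability min{1,Y2⁻ⁱ}, independently over (i,j). Then keep each selected pair independently with probability 1/s.

By Sauer's lemma, closed halfspaces cut out at most (n+1)^{k+1} subsets of the indexed points a_j. The set S_i misses a given subset of size at least 2ⁱ with probability at most e^{−Y}. There are J/2+1 ≤ J scales, and J(n+1)^{k+1}e^{−Y} ≤ 1/4. Also, Σ_i 2ⁱ|S_i| has mean at most JYn. So with probability at least 1/2, both of the following hold:

- each S_i meets every halfspace that contains at least 2ⁱ of the points;
- Σ_i 2ⁱ|S_i| ≤ 4JYn.

Fix such sets. For y ∈ ℝᵏ, let q₁ ≥ … ≥ q_n be the sorted values of ⟨y,a_j⟩. The constraints on w give

$$\sum_jw_j\langle y,a_j\rangle\le\sum_{j\le\sqrt n}q_j^+\le\sum_{i=0}^{J/2}2^iq_{2^i}^+\le\max\Big\{0,\ \max_{i}\max_{j\in S_i}\langle y,J2^ia_j\rangle\Big\}.$$

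By separation, Σw_ja_j lies in the convex hull of 0 and the vectors J2ⁱa_j with j ∈ S_i.

Among its nonnegative representations by these vectors, minimize the sum of the coefficients. This linear program has k equality constraints. So some optimal solution uses at most k pairs (i,j), with coefficients summing to at most 1. If those pairs are all kept, the required σ exists.

They are all kept with probability at least s⁻ᵏ, and they contribute at most Jk√n to ‖ξ‖₁. Independently, the other pairs contribute at most 8J²Yn/s with probability at least 1/2, by Markov's inequality. ∎

**Lemma 9 (Detecting a wrong extrapolation).** Fix a padded pool. Suppose that ‖w‖ ≤ 1, that u = Σw_jv_j lies in 𝒞, and that Σw_jγ_j − g(u) ≥ β/2. With probability at least s⁻ᵏ/4, a draw is not discarded and has score at least 50Jη−11η.

*Proof.* Write c_j = Σ_{i∈I} α_{ji}c_i with |α_{ji}| ≤ 1, and define

$$a_j=A(v_j)-\sum_{i\in I}\alpha_{ji}A(v_i)\in\mathbb R^k .$$

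Apply Lemma 8 to these vectors and w⁺, and suppose its event occurs.

Set e_i = Σ_j(σ_j−w_j⁺)α_{ji} for i ∈ I, and e_i = 0 otherwise. Then |e_i| ≤ U+√n ≤ 2U. Since Σ(σ_j−w_j⁺)a_j = 0,

$$\sum_j(\sigma_j-w_j^+)\,\big(A(v_j),c_j\big)=\sum_je_j\,\big(A(v_j),c_j\big).$$

Define

$$\zeta=w^-+(\xi-\sigma)+(2U\mathbf 1_I+e).$$

This vector is nonnegative, ‖ζ‖₁ ≤ 14U, and ω−(w+ζ) = σ−w⁺−e. Therefore

$$\Pi\sum_j\omega_jv_j=\Pi\Big(u+\sum_j\zeta_jv_j\Big),\qquad \sum_j\omega_j\gamma_j=\sum_j(w_j+\zeta_j)\gamma_j .$$

We have 1+‖ζ‖₁ ≤ 15U and g(0) ≤ 0. Lemma 6(a) thus gives

$$g\Big(\sum_j\pi_jv_j\Big)\le\frac{g(u)+\sum_j\zeta_j(\gamma_j+7\eta)}{15U}\le\sum_j\pi_j\gamma_j-\frac{\beta}{30U}+7\eta .$$

Finally, β/(30U) = 50Jη, and estimating g costs at most another 4η. ∎

### A.4 Progress of the Search

**Lemma 10.** If inf f < τ−ν, then Search(τ) succeeds with probability at least 1/2.

*Proof.* Let q = rank Π ≤ min{k+2, d+1}. Let V be the largest volume of a parallelepiped spanned by q of the vectors Πp_l. It never decreases, and V ≤ (3d)^q.

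*Initial volume.* For a unit vector e and an initial anchor p, the density of ⟨e,p⟩ is at most 4d/ε. For each of the first q anchors, take e in the range of Π and orthogonal to the earlier anchors. A union bound gives V ≥ (ε/(64qd))^q with probability at least 3/4.

Condition on this event. Then V can double at most Z times.

*An anchor from a vector that is not tame doubles V.* If u is not tame, then ‖(p̄+u)/5‖_P > (R−1)/5 ≥ 2q. Expand the projection of this anchor in a basis attaining V. Some coefficient exceeds 2 in absolute value, and exchanging that basis vector more than doubles the volume.

We claim that, conditionally on the past, each round succeeds or doubles V with probability at least 1/2. If the round reaches step (c), this follows from Lemma 7.

Suppose instead that it reaches step (d), so every point of K₀ is covered. Choose x* with f(x*) ≤ τ−ν, and x° ∈ K₀ within ν/2 of (1−ν)x*. Take a representation (4) for x°, and let u = Σw_jv_j.

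Then ‖u−t(1,x°)‖ ≤ κ with t ≥ 2ε. So u = t′(1,x′), where t′ ≥ ε and ‖x′−x°‖ ≤ 3dκ/ε = ν/2. It follows that x′ ∈ (1−ν)x*+ν𝔹 ⊂ K, and f(x′) ≤ f(x*)+ν ≤ τ. Hence

$$u\in\mathcal C,\qquad g(u)\le\beta F(u)\le0,\qquad \sum_jw_j\gamma_j\ge\beta-\kappa\ge\beta/2 .$$

The vector w is fixed before the draws are made, so Lemma 9 applies. With probability at least 1−1/e, some draw has score at least 50Jη−11η, whatever the errors in the answers. The mixture π with the largest score then satisfies, for the function g of its own pool,

$$\sum_j\pi_jg(v_j)-g\Big(\sum_j\pi_jv_j\Big)\ge50J\eta-22\eta\ge28J\eta .$$

The left side telescopes to Σ_S π(S)Δ_S, and the masses of the internal nodes sum to at most J. So some Δ_S is at least 28η.

Each Δ_S is estimated within 8η, so the selected node has Δ_S ≥ 12η. By Lemma 6(b), one of the two returned vectors is not tame. This proves the claim.

The expected number of rounds started is therefore at most 2(Z+1). By Markov's inequality, all T = 8(Z+1) rounds fail with probability at most 1/4. Including the initial event, the failure probability is at most 1/2. ∎

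*Proof of Theorem 1.* Algorithm 2 tries at most Λ targets. By Lemma 10 and a union bound, with probability at least 1−δ it maintains inf f ≥ τ₋−ν. It always maintains f(x̂) ≤ τ₊+2ε.

At the end, f(x̂) ≤ inf f+2ε+2ν. By Assumption 1, the regret is at most 2ε+4ν = O(k³Λ⁶νd/s).

By Lemma 7, one round finds at most 2Nn steps and 2N vectors θ. It estimates a function g at most O(N²n+Nsᵏ) times. Lemma 5 bounds its cost by (kΛ)^{O(k)}(d+sᵏ) probes. There are O(TΛ log(2Λ/δ)) rounds in all, which gives the stated bound. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Here Φ_i^ℓ[h] = h_i(ℓ)/(Lm), so accuracy and all recalls are linear in Φ. We draw the instance at random. By averaging, it suffices to treat deterministic learners. In (a) and (b) we count the output as probe number Q+1.

**(a)** Let a = νL/(2k(2Q+2)^{1/k}), which is at most 1. Divide [L] into k equal blocks, and draw ℓ_i uniformly from block i, independently over i.

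In the clean distribution, class i ≤ k is supported on ℓ_i, and class m is uniform on [L]. The recall of class i ≤ k is then h_i(ℓ_i).

Let ℋ consist of the deterministic classifiers that predict m on all but at most k points, and set

$$\mathcal E[h]=a\min_{i\le k}h_i(\ell_i).$$

The maximum is a. Every mixture satisfies

$$\sum_\ell\big(1-h_m(\ell)\big)\le k+1. \tag{7}$$

Fix any h satisfying (7). Let n_i count the points ℓ of block i with a·h_i(ℓ) ≥ ν. Then Σn_i ≤ 2ka/ν, and the AM–GM inequality gives

$$\mathbf P\Big(a\min_ih_i(\ell_i)\ge\nu\Big)=\prod_i\frac{kn_i}{L}\le\Big(\frac{2ka}{\nu L}\Big)^k=\frac1{2Q+2}. \tag{8}$$

Run the learner with every answer equal to 0. With probability at least 1/2, none of its Q+1 classifiers triggers the event in (8). In that case this run is the true run, and the output has value below ν. The regret exceeds a−ν.

For the set of all classifiers, let a₀ = ν⌈aL/ν⌉ and

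$$B[h]=k+1-\sum_\ell\big(1-h_m(\ell)\big),\qquad \mathcal E[h]=a_0+a\min\{h_1(\ell_1),\dots,h_k(\ell_k),B[h]\}.$$

Here B is an affine function of the recall of class m, which is a known statistic. If ν ≤ 1/L², then 0 ≤ ℰ ≤ a(L+1)+ν ≤ 1. The maximum is a₀+a.

If B[h] < 0, the value is a₀+aB[h] on every instance. Otherwise (7) holds, and the answer is a₀ unless the event in (8) occurs. Running the learner with these default answers gives the same conclusion.

**(b)** Let M = 2(Q+1)L and α = 2√(ln(2M)/L). By Hoeffding's inequality and a union bound, there are M vectors in {±1}ᴸ whose pairwise inner products are at most αL in absolute value. Let ℋ be the corresponding binary classifiers.

The clean distribution is uniform on [L] and is labeled by a uniformly random member i* of ℋ. Put a = ν/(5α) and

$$\mathcal E[h]=\nu/2+a\,(2\,\mathrm{accuracy}[h]-1).$$

For a mixture with weights π, the quantity 2·accuracy−1 is within α of π_{i*}. So ℰ takes values in [0,1], its maximum is ν/2+a, and ℰ < ν whenever π_{i*} ≤ α.

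At most 1/α ≤ L weights exceed α. A fixed probe therefore receives a nonzero answer with probability at most L/M = 1/(2Q+2). As in (a), the regret exceeds a−ν with probability at least 1/2.

**(c)** Let ℋ contain all classifiers. Take the clean distribution to be uniform on [L], with a uniformly random labeling. The learner has at most (1+1/ν)^Q possible outputs. By Hoeffding's inequality, each has accuracy at least 3/4 with probability at most e^{−L/8}. A union bound shows that the regret exceeds 1/4 with probability at least 1−1/e. ∎

*Proof of Corollary 3.* Let M ≥ 1 be the factor multiplying d+sᵏ in Theorem 1 when δ = 1/3. Choose C_k so that Λ^{C_k} ≥ 2M. The choice s = min{√d, (Q/(2M))^{1/k}} is at least 1, respects the budget, and gives the upper bound.

For the lower bound, apply Theorem 2(a) with L = k⌊d/(k(k+1))⌋ and Theorem 2(b) with L = ⌊d/2⌋. Pad Φ with zero coordinates in each case. For large d, the leading term in (b) is at least 2ν. The larger of the two bounds is therefore at least a constant, depending on k and c, times

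$$\nu\big(\sqrt{d/\log d}+d\,Q^{-1/k}\big).\qquad∎$$
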